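# Spectral gap of continuous spin systems under a one-sided bound on the interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The criterion of Helffer, Ledoux and M.-F. Chen gives a spin system the spectral gap $\lambda-\theta$ if its one-site conditional gaps are at least $\lambda$ and the off-diagonal part of its Hessian is at least $-\theta\,\mathrm{Id}$. We show that for bilinear interactions the admissible $\theta$ depends on $\lambda$ only logarithmically. Suppose that, for all external fields, the one-site gaps are at least $\lambda$ and the one-site variances are at most $s^2\le1/\lambda$. If $\theta s^2\le c\,[1+\log(1/(\lambda s^2))]^{-3}$, then the gap is at least $c\lambda$, whatever the dimension and the largest eigenvalue of the interaction. The exponent $3$ cannot be lowered below $1$. For the potential $x^4-\beta x^2$, $\beta\ge1$, the admissible $\theta$ grows from $\exp[-\beta^2/4+O(\log(1+\beta))]$ to $c\beta^{-7}$. For general interactions, we show that the threshold $\lambda$ is optimal up to a constant, and we strengthen Chen's conclusion to an Efron–Stein inequality.

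## 1. Introduction

Criteria that reduce the Poincaré inequality of a spin system to one-dimensional information go back to Helffer [1] and Ledoux [2]. This paper improves the version due to M.-F. Chen [3].

Let $U\in C^\infty(\mathbb R^n)$ and let $\mu=e^{-U}dx/Z$ be a probability measure. Its spectral gap $\lambda_1(U)$ is the best constant in
$$\lambda_1(U)\operatorname{Var}_\mu(f)\le D(f):=\int|\nabla f|^2d\mu,\qquad f\in C_0^\infty(\mathbb R^n).$$
Write $x_{\setminus i}$ for $x$ without its $i$th coordinate, and assume that $e^{-U}$ is integrable in $x_i$ for every $x_{\setminus i}$. Let $\lambda_1^{x_{\setminus i}}$ be the gap of the conditional law of $x_i$, and let $\operatorname{Var}_i$ be the variance under this law. Let $\operatorname{Hess}_0U$ be the Hessian with its diagonal set to zero. The main result of [3], Theorem 1.1 there, is
$$\lambda_1(U)\ge\kappa(U):=\inf_x\lambda_{\min}\Big(\operatorname{diag}\big(\lambda_1^{x_{\setminus i}}\big)+\operatorname{Hess}_0U(x)\Big).\tag{1.1}$$
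In particular, if $\lambda_1^{x_{\setminus i}}\ge\lambda$ and $\operatorname{Hess}_0U\ge-\theta\,\mathrm{Id}$, then
$$\lambda_1(U)\ge\lambda-\theta.\tag{1.2}$$

The strength of (1.2) is that it is one-sided: $\operatorname{Hess}_0U$ may have any number of arbitrarily large positive eigenvalues. Its weakness is the requirement $\theta<\lambda$. For a double well, $\lambda$ is exponentially small in the height of the barrier.

The related criteria that we know either keep this weakness or restrict the interaction further.

- The logarithmic Sobolev criteria of Otto and Reznikoff [4] and Marton [5] compare a norm of the interaction with one-site constants that are at most the one-site gaps.
- The Dobrushin-type estimates of Wu [6], the spectral conditions of [7, 8, 9], and the two-site criteria in [10] are not limited by the barrier. However, they control either the absolute values of the couplings or both ends of the spectrum.
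- Bauerschmidt and Dagallier [11] reach the critical point of the $\varphi^4$ model, for ferromagnetic couplings.
- One large repulsive direction is treated by Menz and Otto [12], as a conservation law, and by Mikulincer and Sohn [13] for Ising spins. Guo, Spielman and Zhang [14] give a one-sided criterion that is specific to Ising spins.

Our main result keeps the one-sided hypothesis and replaces the threshold $\lambda$ by a logarithmic one. Let $\mathscr C(s^2,\lambda)$ be the class of probability measures $\nu$ on $\mathbb R$, with a smooth positive density and all exponential moments, such that every tilt $\nu_h\propto e^{hx}\nu$, $h\in\mathbb R$, has variance at most $s^2$ and gap at least $\lambda>0$. A variance never exceeds the inverse gap, so assuming $\lambda s^2\le1$ is no restriction. Throughout, $c$ and $C$ denote positive universal constants, which may change from line to line.

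**Theorem 1.1.** *Let*
$$U(x)=\sum_{i=1}^nu_i(x_i)+\tfrac12\langle x,Jx\rangle,\tag{1.3}$$
*where $J$ is symmetric with zero diagonal and $J\ge-\theta\,\mathrm{Id}$. Assume that each measure $e^{-u_i}dx$, normalized, belongs to $\mathscr C(s^2,\lambda)$, where $\lambda s^2\le1$. Put $\ell=1+\log(1/(\lambda s^2))$. If*
$$\theta s^2\le c\,\ell^{-3},\tag{1.4}$$
*then*
$$\lambda_1(U)\ge c\lambda\qquad\text{and}\qquad\operatorname{Var}_\mu(f)\le C\ell\sum_{i=1}^n\int\operatorname{Var}_i(f)\,d\mu,\quad f\in L^2(\mu).\tag{1.5}$$

In this notation (1.2) requires $\theta s^2<e^{1-\ell}$, so the range of $\theta$ is enlarged exponentially in $\ell$. The matrix form (1.1) does no better in general. Indeed, $\kappa(U)=\lambda-\theta$ when the $u_i$ coincide, $J$ is invertible, and $\lambda,\theta$ are optimal.

For arbitrary interactions we keep the hypothesis of (1.1) and strengthen its conclusion.

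**Theorem 1.2.** *If $\kappa(U)>0$, then*
$$\kappa(U)\operatorname{Var}_\mu(f)\le\sum_{i=1}^n\int\lambda_1^{x_{\setminus i}}\operatorname{Var}_i(f)\,d\mu,\qquad f\in L^2(\mu).\tag{1.6}$$

For smooth $f$ the right-hand side is at most $D(f)$, so (1.6) contains (1.1). It is a Poincaré inequality for the Gibbs sampler that updates site $i$ at rate $\lambda_1^{x_{\setminus i}}$. For strongly convex $U$ with Lipschitz gradient, related bounds are proved in [15].

The next result shows that Theorem 1.1 needs both a logarithm and a restriction on the form of the interaction.

**Theorem 1.3.** *Let $\lambda>0$ be small enough. In each of the following cases there are smooth potentials $U_k$, in growing dimension, with $\lambda_1(U_k)\to0$, with all one-site conditional laws in $\mathscr C(1,\lambda)$, and with $\operatorname{Hess}_0U_k\ge-\theta\,\mathrm{Id}$:*

1. *$\theta=C/\log(1/\lambda)$, and $U_k$ has the form (1.3);*
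2. *$\theta=C\lambda$, and $U_k$ is not required to have the form (1.3).*

Thus the optimal power of $\ell^{-1}$ in (1.4) lies between $1$ and $3$. We do not determine it. For general interactions, the threshold in (1.2) can be improved by at most a constant factor, even when the variances are bounded.

Section 2 gives a dual form of the Bochner argument and proves Theorem 1.2. Section 3 contains the one-dimensional estimates. Theorem 1.1 is proved in Section 4 and Theorem 1.3 in Section 5. Section 6 treats the double-well lattice model.

## 2. A dual form of the Bochner argument

Put $L_i=\partial_{ii}-\partial_iU\,\partial_i$ and $L=\sum_iL_i$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. We use three standard facts, for $g\in C_0^\infty$.

First, $\partial_iL_jg=L_j\partial_ig-\partial_{ij}U\,\partial_jg$, so integration by parts gives
$$\int L_ig\,L_jg\,d\mu=\int\big[(\partial_{ij}g)^2+\partial_{ij}U\,\partial_ig\,\partial_jg\big]d\mu.\tag{2.1}$$

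Second, let $E_i$ be the expectation given $x_{\setminus i}$. From $E_i(\partial_ig)^2=-E_i[(g-E_ig)L_ig]$ and the Cauchy–Schwarz inequality,
$$\lambda_1^{x_{\setminus i}}E_i(\partial_ig)^2\le E_i(L_ig)^2.\tag{2.2}$$

Third, $LC_0^\infty$ is dense among the centered functions of $L^2(\mu)$. Indeed, a function $f$ orthogonal to it is smooth by elliptic regularity and satisfies $Lf=0$. Then $D(\chi f)=\int f^2|\nabla\chi|^2d\mu$ for every cutoff $\chi$, which forces $f$ to be constant. Hence
$$\operatorname{Var}_\mu(f)^{1/2}=\sup\Big\{\int fLg\,d\mu:\ g\in C_0^\infty,\ \|Lg\|\le1\Big\}.\tag{2.3}$$
This is Hörmander's duality method. Barthe and Klartag [16] use it coordinate by coordinate for log-concave measures.

**Proof of Theorem 1.2.** Write $\kappa=\kappa(U)$, and note that $\lambda_1^{x_{\setminus i}}\ge\kappa$. Apply (2.1) only for $i\ne j$, then the definition of $\kappa$, then (2.2):
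$$\|Lg\|^2\ge\sum_i\int\Big[(L_ig)^2-\big(\lambda_1^{x_{\setminus i}}-\kappa\big)(\partial_ig)^2\Big]d\mu\ge\sum_i\int\frac{\kappa}{\lambda_1^{x_{\setminus i}}}(L_ig)^2d\mu.$$
Since $E_iL_ig=0$,
$$\int fLg\,d\mu=\sum_i\int(f-E_if)L_ig\,d\mu\le\Big(\frac1\kappa\sum_i\int\lambda_1^{x_{\setminus i}}\operatorname{Var}_i(f)\,d\mu\Big)^{1/2}\|Lg\|.$$
The assertion follows from (2.3). ∎

## 3. One-dimensional estimates

We write $\operatorname{sd}$ for the standard deviation. A finite measure is said to lie in $\mathscr C(s^2,\lambda)$ if its normalization does. As usual, one-dimensional Poincaré inequalities extend to locally absolutely continuous functions.

Let $\nu\in\mathscr C(1,\lambda)$ and $\varphi(h)=\log\int e^{hx}d\nu$, so that $\varphi''\le1$. For fixed $x$, the function $h\mapsto\nu_h(x,\infty)$ has positive derivative and limits $0$ and $1$. Hence there is a unique $h_x$ for which $\nu_{h_x}$ has median $x$, and $x\mapsto h_x$ is smooth and increasing. A median is within one standard deviation of the mean, and $\varphi'$ is $1$-Lipschitz. Therefore
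$$h_x-h_{x'}\ge(x-x'-2)_+,\qquad x\ge x'.\tag{3.1}$$

A finite measure $m$ satisfies the Hardy inequality $H(x,K)$ if $\int(f-f(x))^2dm\le K\int f'^2dm$ for all $f$. This is equivalent to the same inequality on each half-line with endpoint $x$, and it implies a gap of at least $1/K$.

If a probability measure $\rho$ has gap at least $\lambda$ and $f$ vanishes on a set $B$, then $\operatorname{Var}_\rho(f)\ge\rho(B)\rho(f^2)$. Thus
$$\lambda\,\rho(B)\,\rho(f^2)\le\rho(f'^2).\tag{3.2}$$
In particular, $\nu_{h_x}$ satisfies $H(x,2/\lambda)$.

**Lemma 3.1.** *If $\nu\in\mathscr C(s^2,\lambda)$ and $w$ is smooth with $w''\le1/(2s^2)$, then $e^w\nu\in\mathscr C(8s^2,\lambda/4)$.*

*Proof.* The function $w$ is the sum of $x^2/(4s^2)$ and a concave function. We treat the two terms in turn, each time scaling to $s=1$.

(a) We first show that $e^{x^2/4}\nu\in\mathscr C(2,\lambda/2)$, following [7]. A tilt of this measure is a mixture of the measures $\nu_{h+g}$, where $g$ has density proportional to $e^{-g^2+\varphi(h+g)}$. The law of $g$ has gap at least $1$ by the Bakry–Émery criterion. Moreover, $|\partial_g\nu_{h+g}(f)|^2\le\operatorname{Var}_{\nu_{h+g}}(f)$. Hence the variance of $f$ under the mixture is at most $2\,\mathbb E\operatorname{Var}_{\nu_{h+g}}(f)$. This gives the gap bound, and $f(x)=x$ gives the variance bound.

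(b) Next we show that $e^w\nu\in\mathscr C(4,\lambda/2)$ for concave $w$. A tilt can be absorbed into $w$. By (3.1), there is an $x$ with $h_x=w'(x)$. Then $e^w\nu=G\,\nu_{h_x}$, where $G$ decreases away from $x$ on both sides.

The inequality $H(x,2/\lambda)$ holds for the restriction of $\nu_{h_x}$ to any interval containing $x$, as one sees by extending $f$ by constants. Integration over the level sets of $G$ gives $H(x,2/\lambda)$ for $e^w\nu$.

On either side of $x$, multiplication by $G$ decreases the conditional mean of $(y-x)^2$. Under $\nu_{h_x}$ this conditional mean is at most $4$. ∎

The next lemma removes the bottlenecks of all tilts at once, while keeping their variances bounded.

**Lemma 3.2.** *Let $\nu\in\mathscr C(1,e^{-\ell})$ with $\ell\ge1$. There is a smooth function $a$ with $1\le a\le e^{2\ell}$ such that*
$$a^r\nu\in\mathscr C\big(C,\;c\,e^{-(1-r)\ell}\big),\qquad0\le r\le1.$$

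*Proof.* Put $\lambda=e^{-\ell}$, let $p$ be the density of $\nu$, and define
$$q(x)=e^{\varphi(h_x)-xh_x},\qquad a=1+\frac1{\lambda+p/q}.$$
Then $1\le a\le1+e^\ell\le e^{2\ell}$, and
$$q(x)\,\nu_{h_x}(dy)=e^{h_x(y-x)}\nu(dy).\tag{3.3}$$
The ratio $p(x)/q(x)$ is the density of $\nu_{h_x}$ at $x$, so it does not change when $\nu$ is replaced by a tilt. It is therefore enough to bound the variance and the gap of $a^r\nu$ itself. Translate so that $\nu$ has median $0$. Then $h_0=0$ and $q(0)=1$.

(a) The Hardy inequality for $\nu_{h_x}$ on $(-\infty,x]$ gives
$$\tfrac12f(x)^2\le\int_{-\infty}^x\big(2f^2+4\lambda^{-1}f'^2\big)d\nu_{h_x}.$$
Multiply by $q(x)$, use (3.3), and integrate over $x>0$. By (3.1), $\int_{y_+}^\infty e^{-h_x(x-y)}dx\le4$ for every $y$. Thus
$$\int_0^\infty f^2q\,dx\le16\int\big(f^2+2\lambda^{-1}f'^2\big)d\nu.\tag{3.4}$$

(b) Taking $f=1$ gives $\int_0^\infty q\le16$. Apply this bound to $\nu_{h_x}$ with $x\ge0$. That measure has median $x$, and its function $q$ is $z\mapsto e^{h_x(z-x)}q(z)/q(x)$. Hence $\int_x^\infty q\le16q(x)$. Also $\nu(x,\infty)\le q(x)/2$ by (3.3). So the measure $m=(p+q)dx$ satisfies
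$$m(x,\infty)\le17q(x),\qquad x\ge0.\tag{3.5}$$
In particular, $m(x,\infty)\le17e^{-x/17}$. The analogues of (3.4) and (3.5) hold on the negative half-line. Since $\nu\le a^r\nu\le m$, the variance of the normalized measure $a^r\nu$ is at most $\int x^2dm\le C$.

(c) Let $f(0)=0$. On the positive half-line, use $\int_0^\infty f^2dm=2\int_0^\infty ff'\,m(x,\infty)dx$, (3.5) and the Cauchy–Schwarz inequality, first for $f$ that is eventually constant. Together with the negative half-line, this gives
$$\int f^2dm\le34^2\int f'^2q\,dx.$$
On the other hand, (3.4) and $H(0,2/\lambda)$ for $\nu$ give
$$\int f^2dm\le C\lambda^{-1}\int f'^2p\,dx.$$
Split $f=f_1+f_2$ with $f_1(0)=0$ and $f_1'=f'1_{\{q\le p/\lambda\}}$. Applying the first bound to $f_1$ and the second to $f_2$, we obtain
$$\int f^2dm\le C\int f'^2\min(q,p/\lambda)\,dx.$$
Since $\frac12\min(q,p/\lambda)\le ap\le p+q$, the measure $a\nu$ satisfies $H(0,C)$.

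(d) By Muckenhoupt's theorem [17], the best Hardy constant of a density $\varrho$ on $[0,\infty)$ lies between $B(\varrho)$ and $4B(\varrho)$, where
$$B(\varrho)=\sup_{x>0}\int_x^\infty\varrho\int_0^x\varrho^{-1}.$$
Hölder's inequality gives $B(a^rp)\le B(p)^{1-r}B(ap)^r$. The same holds on the negative half-line, so $a^r\nu$ satisfies $H(0,C\lambda^{r-1})$. ∎

The Appell polynomials of a probability measure $\pi$ with an exponential moment are defined by
$$\frac{e^{zx}}{\int e^{zy}\pi(dy)}=\sum_{j\ge0}P_j(x)\frac{z^j}{j!}.$$
We have $P_0=1$, and $P_j'=jP_{j-1}$ and $\pi(P_j)=0$ for $j\ge1$. Consequently every polynomial $g$ equals $\sum_j\pi(g^{(j)})P_j/j!$.

The Poincaré inequality bounds the distance of $\Psi$ from an affine function by $\lambda^{-1/2}\operatorname{sd}(\Psi')$. The following lemma trades the factor $\lambda^{-1/2}$ for about $\log(1/\lambda)$ derivatives.

**Lemma 3.3.** *Let $\rho\in\mathscr C(1,e^{-k})$, where $k\ge2$ is an integer. If $\Psi$ is smooth and $\Psi,\dots,\Psi^{(k)}\in L^2(\rho)$, then*
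$$\operatorname{sd}_\rho\big(\Psi-\rho(\Psi')x\big)\le\sum_{j=1}^kC^j\operatorname{sd}_\rho\big(\Psi^{(j)}\big).$$

*Proof.* Translate so that $\rho$ has median $0$. Let $b$ be its mean and $\sigma^2\le1$ its variance. Then $\rho(x^2)\le2\sigma^2$.

(a) Since $h_1\ge0$, the law $\rho(\cdot\mid x>1)$ is stochastically smaller than $\rho_{h_1}(\cdot\mid x>1)$. The measure $\rho_{h_1}$ has mean at most $2$, and $\varphi''\le1$. Hence $\rho(e^{6x}\mid x>1)\le2\rho_{h_1}(e^{6x})\le C$. Also $\rho(x>1)\le2\sigma^2$. With the same estimate on the left, we obtain
$$\rho\big(x^2e^{4|x|}\big)\le C\sigma^2.\tag{3.6}$$

(b) Let $Q$ be a polynomial of degree at most $k$. Let $\pi$ be the zero-bias transform of $\rho$, that is, the probability measure with density $\sigma^{-2}\int_x^\infty(y-b)\rho(dy)$. It satisfies
$$\operatorname{Cov}_\rho(x,g)=\sigma^2\pi(g'),\qquad\text{so that}\qquad|\pi(g')|\le\sigma^{-1}\operatorname{sd}_\rho(g).\tag{3.7}$$
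With $g(x)=\int_0^xe^{|y|}dy$, (3.6) and (3.7) give $\pi(e^{|x|})\le C$. Hence $|\pi(e^{zx})|\ge1/2$ for complex $|z|\le c$. By Cauchy's estimate, the Appell polynomials of $\pi$ satisfy $|P_j(x)|/j!\le2C^je^{|x|}$.

Expand $Q''$ in these polynomials and bound the coefficients by (3.7). This gives
$$|Q''(x)|\le\sigma^{-1}We^{|x|},\qquad W=\sum_{j=1}^kC^j\operatorname{sd}_\rho\big(Q^{(j)}\big).$$
It follows that $|Q'(x)-\rho(Q')|\le C\sigma^{-1}We^{|x|}$, and then that
$$|Q(x)-Q(0)-\rho(Q')x|\le C\sigma^{-1}W|x|e^{|x|}.$$
By (3.6), $\operatorname{sd}_\rho(Q-\rho(Q')x)\le CW$. This proves the lemma for $Q$.

(c) In general, put $g=\Psi^{(k)}-\rho(\Psi^{(k)})$. Define $R$ by $R^{(k)}=g$ and $R^{(j)}(0)=0$ for $j<k$. Then $Q=\Psi-R$ is a polynomial of degree at most $k$. For $x>0$ and $j<k$, Taylor's formula gives
$$|R^{(j)}(x)|\le e^xf(x),\qquad f(x)=\int_0^{x_+}e^{-y}|g(y)|\,dy.$$
By the Cauchy–Schwarz inequality,
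$$\tfrac14\le\rho_2(-\infty,0]\,e^{\varphi(2)+\varphi(-2)}\le e^4\rho_2(-\infty,0].$$
So (3.2), applied to the tilt $\rho_2$, yields $\rho(e^{2x}f^2)\le4e^{4+k}\rho(g^2)$. The same argument applies for $x<0$. Therefore
$$\|R^{(j)}\|_{L^2(\rho)}\le C^k\operatorname{sd}_\rho\big(\Psi^{(k)}\big),\qquad0\le j\le k.$$
Apply (b) to $Q$ and use the triangle inequality. After enlarging $C$, all contributions of $R$ are absorbed in the term $j=k$. ∎

## 4. Proof of Theorem 1.1

We reveal spins at random times, at rates chosen so that the unrevealed spins gradually lose their bottlenecks. After a time $2\ell$, the argument of Section 2 applies. The main task is to bound the variance lost on the way. This procedure is a localization scheme in the sense of Y. Chen and Eldan [18], modeled on the field dynamics of [19].

The statement is invariant under dilation, so we take $s^2=1/8$. Then $\lambda=8e^{1-\ell}$ and $\theta\le c\ell^{-3}$. Choose $v_1,\dots,v_n\in\mathbb R^n$ with Gram matrix $J+\theta\,\mathrm{Id}$, so that $|v_i|^2=\theta$. Then
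$$\mu(dx)\propto\exp\Big[-\tfrac12\Big|\sum_ix_iv_i\Big|^2\Big]\prod_i\nu_i(dx_i),\qquad\nu_i\propto e^{-u_i+\theta x^2/2}dx.$$
By Lemma 3.1, $\nu_i\in\mathscr C(1,e^{-\ell})$. In particular, $e^{-U}$ is integrable. Let $a_i$ be given by Lemma 3.2, and put
$$T=2\ell,\qquad\nu_{i,t}=a_i^{t/T}\nu_i\in\mathscr C\big(C,\,ce^{t/2-\ell}\big),\qquad0\le t\le T.$$

A *model of level $t$* is the law of a pair $(X,Y)\in\mathbb R^I\times\mathbb R^n$ proportional to
$$\exp\Big[\langle h,x\rangle-\tfrac12|S|^2-\tfrac12|y-S|^2\Big]\prod_{i\in I}\nu_{i,t}(dx_i)\,dy,\qquad S=\sum_{i\in I}x_iv_i,\tag{4.1}$$
where $I\subset\{1,\dots,n\}$ and $h\in\mathbb R^I$ are arbitrary. Thus $Y=S+\xi$, where $\xi$ is a standard Gaussian vector independent of $X$.

Put $Z_i=(X_{\setminus i},Y)$. The law of $X_i$ given $Z_i$ is a tilt of $e^{-\theta x^2}\nu_{i,t}$. By Lemma 3.1,
$$\text{the law of }X_i\text{ given }Z_i\text{ has gap at least }ce^{t/2-\ell}.\tag{4.2}$$

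Call a Borel function $F(x,y)$ *admissible* if it is $C^1$ in $y$ and both $F$ and $\nabla_yF$ are square integrable. Set
$$\mathscr E(F)=\sum_{i\in I}\mathbb E\operatorname{Var}(F\mid Z_i)+\mathbb E|\nabla_yF|^2.$$
Let $A(t)$ be the least constant such that
$$\operatorname{Var}(F)\le A(t)\,\mathscr E(F)\tag{4.3}$$
for all models of level $t$ and all admissible $F$. By truncation, it suffices to test bounded $F$.

Variances and mean conditional variances are infima of integrals of squares. The Holley–Stroock comparison therefore applies to (4.3). Since $1\le a_i\le e^T$, it gives
$$A(t)\le e^{n|t-t'|}A(t').\tag{4.4}$$

**Lemma 4.1.** *If $\theta\le c$, then $A(T)\le2$.*

*Proof.* Apply Section 2 to the measure (4.1), in all the variables $(x,y)$. Its potential $W$ satisfies
$$\partial_{ij}W=2\langle v_i,v_j\rangle\quad(i\ne j),\qquad\partial_i\nabla_yW=-v_i,\qquad\nabla_y^2W=\mathrm{Id}.$$
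For $g\in C_0^\infty$, put $q=\sum_{i\in I}v_i\,\partial_ig$. By (2.1),
$$\|Lg\|^2\ge\sum_{i\in I}\|L_ig\|^2+\mathbb E\Big[2|q|^2-2\theta\sum_{i\in I}(\partial_ig)^2-2\langle q,\nabla_yg\rangle+|\nabla_yg|^2\Big].$$
By (4.2), the conditional gaps at level $T$ are at least $4\theta$. Using (2.2) and completing the square, we get
$$\|Lg\|^2\ge\tfrac12\Big(\sum_{i\in I}\|L_ig\|^2+\mathbb E|\nabla_yg|^2\Big).$$
Hence
$$\mathbb E[F\,Lg]=\sum_{i\in I}\mathbb E\big[(F-\mathbb E[F\mid Z_i])L_ig\big]-\mathbb E\langle\nabla_yF,\nabla_yg\rangle\le\sqrt{2\mathscr E(F)}\,\|Lg\|.$$
The assertion follows from (2.3). ∎

The next estimate is the core of the proof. The assumed constant $A$ appears in its conclusion only in a product with $\theta$.

**Proposition 4.2.** *Suppose that $A(t)\le A$, where $A\ge1$ and $A\theta\ell^2\le c$. Then, for every model of level $t$ and every bounded admissible $F$,*
$$\sum_{i\in I}\operatorname{Var}\big(\mathbb E[F\mid X_i]\big)\le C\,\mathscr E(F)+CA^2\theta\operatorname{Var}(F).$$

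*Proof.* Put
$$\varepsilon=\sqrt{A\theta},\qquad Y'=S-\xi=2S-Y,\qquad H_i=\langle v_i,Y'\rangle.$$
The pair $(X,Y')$ has the same law as $(X,Y)$.

(a) *The local field.* Given $X_i=x$, the pair $(X_{\setminus i},Y-xv_i)$ is a model of level $t$. Apply (4.3) to functions of $y$ alone. It shows that the conditional law of $Y$, and hence that of $Y'$, has gap at least $1/A$. So for polynomials $g$,
$$\operatorname{Var}\big(g(H_i)\mid X_i\big)\le\varepsilon^2\,\mathbb E\big[g'(H_i)^2\mid X_i\big].\tag{4.5}$$

The variable $B_i=H_i-2\theta X_i$ is a function of $Z_i$. Expanding the squares in (4.1) shows that the law of $(X_i,Z_i)$ has the form
$$e^{h_ix-\theta x^2-xB_i}\,\nu_{i,t}(dx)\,\mathbb Q_i(dZ_i),\tag{4.6}$$
where $\mathbb Q_i$ does not depend on $x$. Put $w_i(x)=-\theta x^2+\log\int e^{-xB_i}d\mathbb Q_i$. Then
$$w_i'(x)=-\mathbb E[H_i\mid X_i=x],\qquad|w_i''(x)|=\big|\operatorname{Var}(H_i\mid X_i=x)-2\theta\big|\le2\varepsilon^2.\tag{4.7}$$
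By Lemma 3.1, the law $\rho_i$ of $X_i$ belongs to $\mathscr C(C,ce^{-\ell})$.

Let $P_{i,j}(x,\cdot)$ be the Appell polynomials of the law of $H_i$ given $X_i=x$, and put $p_{i,j}=P_{i,j}(X_i,H_i)$. Iteration of (4.5) gives
$$\mathbb E\big[p_{i,j}^2\mid X_i\big]\le(\varepsilon^jj!)^2.\tag{4.8}$$

(b) *Sums over sites.* Let $\phi_i\in L^2(\rho_i)$ be centered functions with values in a common Euclidean space. We claim that, for $j\ge0$,
$$\mathbb E\Big|\sum_i\phi_i(X_i)p_{i,j}\Big|^2\le K_j\sum_i\mathbb E|\phi_i|^2,\qquad K_j=(j+1)A(\varepsilon^jj!)^2.\tag{4.9}$$

The sum is a centered admissible function of $(X,Y')$, so (4.3) applies to its components. When $Y'$ is fixed, only the $i$th term depends on $X_i$. By (4.8), the conditional variances contribute at most $(\varepsilon^jj!)^2\sum_i\mathbb E|\phi_i|^2$ to $\mathscr E$.

The gradient in $Y'$ vanishes for $j=0$. For $j\ge1$ it equals
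$$j\sum_i\big(\phi_i(X_i)\otimes v_i\big)p_{i,j-1},$$
which is a sum of the same kind. The claim follows by induction, because $A(\varepsilon^jj!)^2+Aj^2\theta K_{j-1}=K_j$.

Now take $\phi_i=\mathbb E[Fp_{i,j}\mid X_i]-\mathbb E[Fp_{i,j}]$. Then $\sum_i\mathbb E\phi_i^2=\operatorname{Cov}(F,\sum_i\phi_ip_{i,j})$, and (4.9) gives
$$\sum_i\operatorname{Var}\big(\mathbb E[Fp_{i,j}\mid X_i]\big)\le K_j\operatorname{Var}(F).\tag{4.10}$$

(c) *Conditional means are nearly affine.* Put
$$F_i=\mathbb E[F\mid Z_i],\qquad d_i=\|F-F_i\|_{L^2},\qquad\Psi_i(x)=\mathbb E[F_i\mid X_i=x].$$
By (4.6),
$$\Psi_i(x-z)=\frac{\mathbb E[F_ie^{zH_i}\mid X_i=x]}{\mathbb E[e^{zH_i}\mid X_i=x]},\qquad\text{so}\qquad\Psi_i^{(j)}(X_i)=(-1)^j\,\mathbb E[F_ip_{i,j}\mid X_i].\tag{4.11}$$
These derivatives are bounded, by (4.8). Also by (4.8), replacing $F_i$ by $F$ in the last expression changes it by at most $\varepsilon^jj!\,d_i$ in $L^2$. Write $|d|^2=\sum_id_i^2$. Then (4.10) yields
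$$\Big(\sum_i\operatorname{Var}_{\rho_i}\big(\Psi_i^{(j)}\big)\Big)^{1/2}\le\varepsilon^jj!\Big(|d|+\sqrt{(j+1)A}\,\operatorname{sd}(F)\Big).$$

Put $b_i=\rho_i(\Psi_i')$ and $e_i=\operatorname{sd}_{\rho_i}(\Psi_i-b_ix)$. After a universal dilation, Lemma 3.3 applies to every $\rho_i$ with a common $k\le C\ell$. Use Minkowski's inequality and the bound $j!\le k^{j-1}$ for $1\le j\le k$. Since $\varepsilon\ell$ is small,
$$|e|\le C\varepsilon\sum_{j=1}^k(C\varepsilon k)^{j-1}\big(|d|+\sqrt A\operatorname{sd}(F)\big)\le C\varepsilon\big(|d|+\sqrt A\operatorname{sd}(F)\big).\tag{4.12}$$

(d) *The affine part.* Put
$$m_i=\mathbb E[F\mid X_i],\qquad N^2=\sum_i\operatorname{Var}(m_i),\qquad\gamma_i=\operatorname{Cov}(F,X_i).$$
Then $|\gamma_i|\le C\operatorname{sd}(m_i)$ and $\operatorname{sd}(m_i-b_iX_i)\le d_i+e_i$. Therefore
$$N^2\le\sum_ib_i\gamma_i+N\big(|d|+|e|\big).\tag{4.13}$$
We have $p_{i,1}=H_i+w_i'(X_i)$. So (4.11), (4.8) and (4.7) give
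$$\big|b_i+\operatorname{Cov}(F,H_i)\big|=\big|\mathbb E[(F-F_i)p_{i,1}]-\operatorname{Cov}(m_i,w_i'(X_i))\big|\le\varepsilon d_i+C\varepsilon^2\operatorname{sd}(m_i).$$

Let $q=\sum_i\gamma_iv_i=\operatorname{Cov}(F,S)$ and $q'=\mathbb E[F\xi]$. Gaussian integration by parts gives $q'=\mathbb E\nabla_yF$. Since $\operatorname{Cov}(F,H_i)=\langle v_i,q-q'\rangle$,
$$-\sum_i\gamma_i\operatorname{Cov}(F,H_i)=-|q|^2+\langle q,q'\rangle\le\tfrac14\mathbb E|\nabla_yF|^2.$$
The possibly large term $|q|^2$ enters with a favorable sign, which is why no upper bound on $J$ is needed.

Substitution in (4.13) gives
$$N^2\le\tfrac14\mathbb E|\nabla_yF|^2+N\big(C|d|+|e|\big)+C\varepsilon^2N^2.$$
As $\varepsilon$ is small, $N^2\le C(\mathscr E(F)+|e|^2)$. Now (4.12) completes the proof. ∎

**Proof of Theorem 1.1.** (a) *Revealing spins.* Fix a model of level $t$ and a bounded admissible $F$. Put $\omega_i=1-T^{-1}\log a_i$, which takes values in $[0,1]$. Given $(X,Y)$, let $\tau_i$, $i\in I$, be independent exponential times with rates $\omega_i(X_i)$. For $0\le r\le T-t$, let the observation $O_r$ consist of the set $R=\{i:\tau_i\le r\}$ and the values $X_R$.

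We have $e^{-r\omega_i}=e^{-r}a_i^{r/T}$. Hence, given $O_r$, the pair $(X_{I\setminus R},\,Y-\sum_{i\in R}X_iv_i)$ is a model of level $t+r$.

Let $V(r)=\mathbb E\operatorname{Var}(F\mid O_r)$. We claim that
$$-V'(r)=\mathbb E\sum_{i\notin R}\omega_i(X_i)\big(\mathbb E[F\mid O_r,X_i]-\mathbb E[F\mid O_r]\big)^2.\tag{4.14}$$
To see this, let $p$ be the density of $(X,Y)$, and put
$$M_R(F)=\int Fp\prod_{i\notin R}e^{-r\omega_i}\,dx_{I\setminus R}\,dy.$$
Then
$$\mathbb EF^2-V(r)=\sum_{R\subset I}\int\prod_{i\in R}\big(1-e^{-r\omega_i}\big)\,\frac{M_R(F)^2}{M_R(1)}\,dx_R.$$
We may differentiate under the integral because $F$ and the $\omega_i$ are bounded. Write $\bar F=\mathbb E[F\mid O_r]$. The derivatives of the quotients contribute
$$\mathbb E\sum_{i\notin R}\omega_i\big(\bar F^2-2\bar FF\big).$$
The derivatives of the factors $1-e^{-r\omega_i}$, after relabeling the index set as $R\cup\{i\}$, contribute
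$$\mathbb E\sum_{i\notin R}\omega_i\,\mathbb E[F\mid O_r,X_i]^2.$$
Their sum is the right-hand side of (4.14).

(b) *Integration in $r$.* The mean energy of $F$ in the conditional models is
$$\mathscr E_r(F)=\sum_{i\in I}\mathbb E\operatorname{Var}(F\mid Z_i,O_r)+\mathbb E|\nabla_yF|^2\le\mathscr E(F).$$
Suppose that $A(\cdot)\le A$ on $[t,T]$, with $A$ as in Proposition 4.2. Bound (4.14) by that proposition, using $\omega_i\le1$ and $V(r)\le\operatorname{Var}(F)$. Bound $V(T-t)$ by Lemma 4.1. With a universal constant $C_1$, we obtain
$$\operatorname{Var}(F)\le2\mathscr E_{T-t}(F)+C_1\int_0^{T-t}\mathscr E_r(F)\,dr+C_1TA^2\theta\operatorname{Var}(F).\tag{4.15}$$

(c) *Descent to level $0$.* Take $A_0=2(2+C_1T)$ and $A=2A_0$. Both are of order $\ell$. If the constant in (1.4) is small enough, then $A\theta\ell^2\le c$ and $C_1TA^2\theta\le1/2$. So (4.15) shows that
$$A(\cdot)\le2A_0\ \text{ on }[t,T]\quad\Longrightarrow\quad A(\cdot)\le A_0\ \text{ on }[t,T].$$
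By (4.4), the bound $A_0$ on $[t,T]$ implies the bound $2A_0$ on $[(t-n^{-1}\log2)_+,T]$. Starting from $A(T)\le2$, finitely many steps give $A(\cdot)\le A_0$ on $[0,T]$.

(d) *Conclusion.* Take the model of level $0$ with $I=\{1,\dots,n\}$ and $h=0$, so that $X$ has law $\mu$. For $F=f(X)$ we have $\mathscr E(F)\le\sum_i\int\operatorname{Var}_i(f)\,d\mu$. Since $A_0\le C\ell$, this proves the second assertion of (1.5).

For $f\in C_0^\infty$, (4.2) gives $\mathscr E_r(F)\le Ce^{\ell-r/2}D(f)$. Hence (4.15) with $t=0$ yields
$$\operatorname{Var}_\mu(f)\le C\Big(1+\int_0^Te^{\ell-r/2}dr\Big)D(f)\le Ce^\ell D(f).$$
As $\lambda=8e^{1-\ell}$, this is the first assertion. ∎

## 5. Proof of Theorem 1.3

The examples consist of many groups of nearly discrete spins. Although the interaction is convex, integrating out the groups leaves a double well for one collective coordinate.

(a) *The one-site law.* For $0<\delta\le1/2$, let $\eta$ be the law on $[-1,1]$ that is a symmetric sign with probability $1-\delta$ and uniform with probability $\delta$. Define $u$ by $e^{-u}dx=\eta*N(0,\delta^2)$.

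For $h\ge0$ and $|x|\le1$,
$$e^{hx}(f(x)-f(1))^2\le2\int_{-1}^1f'^2e^{hy}dy\le\frac4\delta\int f'^2e^{hy}d\eta.$$
Integrating against $\eta$ and using symmetry, we see that every tilt of $\eta$ has Poincaré constant at most $4/\delta$. A tilt of a convolution is the convolution of the tilts, and Poincaré constants are subadditive under convolution. Hence $e^{-u}dx\in\mathscr C(2,\delta/5)$.

(b) *The system.* Let $\Phi$ be smooth and even, with $0\le\Phi''\le2\varepsilon$. On $\mathbb R^{kN+m}$, set
$$U_k(x,z)=\sum_{l=1}^k\sum_{i=1}^Nu(x_{li})+\frac{|z|^2}2+\sum_{l=1}^k\Phi\Big(\sum_{i=1}^Nx_{li}+\zeta\Big),\qquad\zeta=\frac1{\sqrt k}\sum_{j=1}^mz_j.$$
The last sum in $U_k$ is convex, and its diagonal second derivatives are at most $2\varepsilon$. Thus $\operatorname{Hess}_0U_k\ge-2\varepsilon\,\mathrm{Id}$. By Lemma 3.1, all one-site conditional laws lie in $\mathscr C(16,\delta/20)$. Dividing the spins by $4$ puts them in $\mathscr C(1,\lambda)$, with $\lambda=4\delta/5$ and $\theta=32\varepsilon$.

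Let $X$ be a sum of $N$ independent variables of law $e^{-u}dx$, and put $Z(\zeta)=\mathbb Ee^{-\Phi(X+\zeta)}$. The density of $\zeta$ is proportional to $g^k$, where $g(\zeta)=Z(\zeta)e^{-\zeta^2/(2m)}$ is even. Suppose that
$$Z(1)>Z(0).\tag{5.1}$$
Fix $m$ so large that $g(1)>g(0)$. Then some fixed interval around $0$ has probability exponentially small in $k$. A smooth odd function of $\zeta$, equal to $\pm1$ outside this interval, shows that $\lambda_1(U_k)\to0$.

It remains to arrange (5.1). We take $N$ odd, and couple $X$ with a sum $X_0$ of $N$ independent symmetric signs so that $\mathbb E|X-X_0|\le3N\delta$.

(c) *Case 1.* Take $\Phi(y)=\varepsilon y^2/2$ with $\varepsilon=19/\log(1/\delta)$. Then $U_k$ has the form (1.3). Let $N$ be the least odd integer exceeding $e^{6/\varepsilon}$, and put $p_N=\mathbb P(X_0=1)\ge1/(N+1)$.

The ratios of consecutive binomial coefficients give, for odd $x$,
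$$1-x^2/N\le\mathbb P(X_0=x)/p_N\le1.$$
By Poisson summation,
$$\sum_{x\in\mathbb Z}(-1)^xe^{-\varepsilon x^2/2}=\sqrt{2\pi/\varepsilon}\,\sum_{j\in\mathbb Z}e^{-\pi^2(2j+1)^2/(2\varepsilon)}\ge e^{-5/\varepsilon}.$$
Hence, for small $\delta$,
$$\mathbb Ee^{-\Phi(X_0+1)}-\mathbb Ee^{-\Phi(X_0)}\ge p_N\big(e^{-5/\varepsilon}-C\varepsilon^{-3/2}/N\big)\ge N^{-2}.$$
The function $e^{-\Phi}$ is $1$-Lipschitz, and $\delta=e^{-19/\varepsilon}$. Therefore $Z(1)-Z(0)\ge N^{-2}-6N\delta>0$.

(d) *Case 2.* Let $N$ be the largest odd integer not exceeding $1/(100\delta)$. Take
$$\varepsilon=19/N\le C\delta,\qquad\Phi(y)=\varepsilon\big(y^2/2-\pi^{-2}\cos\pi y\big).$$
For $j=0,1$, put $G_j=\mathbb Ee^{-\varepsilon(X+j)^2/2}$, and let $\mathbb E_j$ be the expectation with weight $e^{-\varepsilon(X+j)^2/2}/G_j$. Then
$$\log Z(j)=\log G_j+\varepsilon\pi^{-2}\,\mathbb E_j\cos\pi(X+j)+O(\varepsilon^2).$$

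As $\delta\to0$, the variable $\sqrt\varepsilon X$ converges in law to $N(0,19)$. Thus $G_j\to20^{-1/2}>1/5$ and $\mathbb E_0[\varepsilon X^2]\to19/20$. By symmetry,
$$\log(G_1/G_0)=-\varepsilon/2+\log\mathbb E_0\cosh(\varepsilon X)\ge-\varepsilon/40-o(\varepsilon).$$
Since $X_0$ is odd, $\mathbb E(1+\cos\pi X)\le3\pi N\delta\le1/10$. So $\mathbb E_j\cos\pi X\le-1/2$ for small $\delta$. Altogether,
$$\log\frac{Z(1)}{Z(0)}\ge\varepsilon\Big(\frac1{\pi^2}-\frac1{40}-o(1)\Big)>0.$$
This proves (5.1) in both cases. ∎

## 6. Double-well spin systems

Let $\beta\ge1$, and let $\lambda_\beta$ be the infimum over $h$ of the gap of the potential $x^4-\beta x^2-hx$. By [3, Proposition 1.4],
$$c\beta^{-1}e^{-\beta^2/4}\le\lambda_\beta\le C\beta^2e^{-\beta^2/4}.\tag{6.1}$$
Let $K$ be a real positive definite function on $\mathbb Z^d$ with $K(0)=1$. For a finite nonempty set $\Lambda\subset\mathbb Z^d$ and $h\in\mathbb R^\Lambda$, put
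$$U_\Lambda^h(x)=\sum_{i\in\Lambda}\big(x_i^4-\beta x_i^2-h_ix_i\big)+\frac\theta2\sum_{i,j\in\Lambda,\ i\ne j}K(i-j)x_ix_j.$$
Any boundary condition that produces finite fields is included in $h$.

**Theorem 6.1.** *If $\beta\ge1$ and $0\le\theta\le c\beta^{-7}$, then*
$$c\lambda_\beta\le\inf_\Lambda\inf_h\lambda_1\big(U_\Lambda^h\big)\le\lambda_\beta.$$
*The constants do not depend on $d$ or $K$.*

*Proof.* The upper bound comes from a single site.

For the lower bound, let $X,X'$ be independent with potential $u(x)=x^4-\beta x^2-hx$ and variance $\sigma^2$. Integration by parts and Jensen's inequality give
$$2=\mathbb E\big[(X-X')(u'(X)-u'(X'))\big]\ge\mathbb E(X-X')^4-2\beta\,\mathbb E(X-X')^2\ge4\sigma^4-4\beta\sigma^2.$$
Hence $\sigma^2\le\beta+1$. So the one-site laws belong to $\mathscr C(s^2,\lambda_\beta)$ with $s^2=\min(\beta+1,1/\lambda_\beta)$, and (6.1) gives $\ell\le C\beta^2$. Since $K$ is positive definite, the interaction matrix is at least $-\theta\,\mathrm{Id}$. Finally $s^2\ell^3\le C\beta^7$, so Theorem 1.1 applies. ∎

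**Remark 6.2.** Take $K(i)=(1+|i|^2)^{-\alpha/2}$ with $0<\alpha\le d$. This kernel is a mixture of Gaussians, hence positive definite. It is repulsive and not summable, and it has Coulomb decay when $d=3$ and $\alpha=1$.

The norm of the interaction matrix diverges with the volume. Criteria based on that norm or on row sums therefore give no uniform bound for any $\theta>0$. The estimate (1.2) gives one only for $\theta<\lambda_\beta\le C\beta^2e^{-\beta^2/4}$, whereas Theorem 6.1 allows $\theta\le c\beta^{-7}$.

When both ends of the spectrum are of order $\theta$, as for nearest-neighbor couplings, the method of [7] covers the larger range $\theta\le c/\beta$. Theorem 6.1 does not improve that range.
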